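# Outlier-Robust MMD Estimation – How Many Kernel Evaluations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median-of-means estimator MONK of Lerasle, Szabó, Mathieu and Lecué approximates the maximum mean discrepancy (MMD) with sub-Gaussian accuracy, under a second-moment assumption and in the presence of outliers. It uses the whole Gram matrix, and its accelerated variant has no guarantee. We determine how far any estimator with this accuracy can be accelerated. For sample size $N$, failure probability $e^{-t}$ and $N_c$ outliers, the optimal number of kernel evaluations is
$$N^{4/3}t^{2/3}+N_c^2,$$
up to factors of $\ln^2N$. The lower bounds cover all randomized adaptive procedures and use bounded data. The matching estimator needs only second moments. Thus robustness is essentially free up to $N^{2/3}t^{1/3}$ outliers, while a constant fraction of outliers forces one to read a constant fraction of the Gram matrix.

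## 1 Introduction

MMD compares two distributions through the distance between their kernel mean embeddings (Gretton et al., 2012). Its standard estimators touch the data only through kernel values, which is why they apply to strings, graphs and time series. On such domains a single value can be expensive, and the number of values computed is a natural measure of cost.

The statistical side of the problem is well understood. The rate $N^{-1/2}$ is minimax optimal (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). Lerasle et al. (2019) proved that their MONK estimator attains it with sub-Gaussian deviations, even for unbounded kernels and contaminated samples. They also proposed MONK BCD-Fast, which evaluates the kernel only inside the $Q$ blocks and reads $O(N^2/Q)$ entries per shuffle. Their theorems do not cover this variant.

Other accelerations have been developed for clean data. Block and incomplete U-statistics need quadratic time to keep the optimal rate (Domingo-Enrich et al., 2023). Nyström methods (Chatalic et al., 2022) and thinning (Shetty et al., 2022; Carrell et al., 2025) give large savings under spectral or tail assumptions. Choi et al. (2026) obtain near-linear time for explicit product kernels in fixed dimension. Query lower bounds are known for kernel learning (Cesa-Bianchi et al., 2015), spectral approximation (Bhattacharjee et al., 2023) and planted cliques (Rácz & Schiffer, 2020). None of these works determines what outliers or high confidence cost in MMD estimation.

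We determine both costs, with two lower bounds and an estimator that matches their sum up to logarithms.

The estimator borrows several ideas:

- clipping (Lugosi & Mendelson, 2021);
- stable subsets obtained by duality (Diakonikolas et al., 2020) and Gaussian rounding (Depersin & Lecué, 2022);
- iterated semidefinite trimming (Cheng et al., 2019);
- merge-and-reduce (Bentley & Saxe, 1980);
- groupwise thinning by the Gram–Schmidt walk (Shetty et al., 2022; Carrell et al., 2025).

The problem is formalized in Section 2 and the results are stated in Section 3. Section 4 describes the estimator. Complete proofs are in the supplement.

## 2 Definitions & Problem Formulation

**Notations:** $[n]=\{1,\dots,n\}$ and $v^{\otimes2}=v\otimes v$. For an operator, $\|\cdot\|$ is the operator norm. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

Let $K$ be a continuous kernel on a separable space. Let $\mathbb P,\mathbb Q$ have mean embeddings $\mu_{\mathbb P},\mu_{\mathbb Q}$ and trace-class covariance operators $\Sigma_{\mathbb P},\Sigma_{\mathbb Q}$. Put
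$$\mu=\mu_{\mathbb P}-\mu_{\mathbb Q},\qquad \Sigma=\Sigma_{\mathbb P}+\Sigma_{\mathbb Q},\qquad \mathrm{MMD}(\mathbb P,\mathbb Q)=\|\mu\|.$$
Two independent i.i.d. samples $x_{1:N}\sim\mathbb P$ and $y_{1:N}\sim\mathbb Q$ are drawn. An adversary inspects them and replaces at most $N_c$ pairs $(x_i,y_i)$.

An **estimator with budget $M$** knows $N$, $N_c$ and an integer $t\ge2$. It requests the value of $K$ at no more than $M$ pairs of observed points and then outputs a number. Each request may depend on earlier answers and on random coins that the adversary does not see. The estimator has no other access to the data or to $K$.

We call it **$\alpha$-accurate** if, for every $K,\mathbb P,\mathbb Q$ and every adversary,
$$\Pr\big(|\widehat{\mathrm{MMD}}-\mathrm{MMD}(\mathbb P,\mathbb Q)|>\alpha\rho\big)\le e^{-t},\qquad \rho:=\sqrt{\frac{\operatorname{Tr}\Sigma+(t+N_c)\|\Sigma\|}{N}}.$$
Up to constants, this is what Theorem 2 of Lerasle et al. (2019) gives with a number of blocks proportional to $t+N_c$. Our **goal** is to find the smallest budget of an $\alpha$-accurate estimator.

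## 3 Main Results

**Theorem 1 (Evaluations forced by outliers & by confidence).** For each $\alpha\ge1$ there is $c_\alpha>0$ such that, for $2\le t\le N$ and $0\le N_c\le N$, the budget of every $\alpha$-accurate estimator satisfies

(i) $M\ge c_\alpha N_c^2$, provided $t\le N_c$;

(ii) $M\ge c_\alpha N^{4/3}t^{2/3}/\ln^2N$.

This remains true if accuracy is required only for the linear kernel and distributions on Euclidean unit balls.

**Theorem 2 (Matching estimator).** There are universal constants $\alpha,c_0>0$ such that, whenever $t+N_c\le c_0N$, there is an $\alpha$-accurate estimator with budget
$$M\lesssim N^{4/3}t^{2/3}+N_c^2\ln^2N.$$

If $t>N_c$, then $N_c^2\le N^{4/3}t^{2/3}$. Hence, throughout the range of Theorem 2, the optimal budget is within a factor $O(\ln^2N)$ of $N^{4/3}t^{2/3}+N_c^2$.

*Proof (sketch).* In (i), the outliers cancel the mean of the clean points and leave only a weak rank-one spike in the Gram matrix. A weighted sum of fourth powers of Fourier coefficients is a supermartingale under every query strategy, and this shows that the spike cannot be detected.

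In (ii), we perturb Gaussian feature vectors so as to imitate a change of MMD on exactly the entries that were read. Applying the same perturbation argument to other shifts controls the term created by adaptivity.

The estimator projects the data on a few landmarks and estimates the remaining contribution of the outliers from a subsample. It then computes a norm from two independently thinned copies of the corrected mean. ∎

**Remarks:**

- **Dependence on $N_c$:** Up to $N^{2/3}t^{1/3}/\ln N$ outliers change the budget in Theorem 2 only by a constant factor. If $N_c$ is proportional to $N$, Theorem 1(i) gives $M\ge cN^2$ already at constant confidence, with no logarithmic loss.
- **Dependence on $t$:** Repeating a procedure and taking a median multiplies its cost by $t$. The correct factor is $t^{2/3}$.
- **Robustness through confidence:** MONK tolerates $N_c$ outliers by working at $t\asymp N_c$. This leaves the order of $\rho$ unchanged, but it can raise the necessary budget polynomially. For $N_c=N^{2/3}$ it requires about $N^{16/9}$ evaluations, whereas robustness at constant confidence requires about $N^{4/3}$.
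- **MONK BCD-Fast:** Take $t\asymp Q$. No estimator with budget $O(N^2/Q)$ has the MONK guarantee once $Q\gg N^{2/5}\ln^{6/5}N$. This includes BCD-Fast with a bounded number of shuffles.
- **Scope:** The lower bounds concern access through kernel values. They do not restrict methods that use coordinates or explicit features. The exact logarithmic factors remain open.

## 4 Computing the Estimator

Let $z_i=K(\cdot,x_i)-K(\cdot,y_i)$ for the observed pairs. An inner product $\langle z_i,z_j\rangle$ costs four evaluations. With universal integers $\kappa,\kappa_1,\kappa_2,\kappa_3$ fixed in the proofs, set
$$s=t+N_c,\quad m=\lceil t^{1/3}N^{2/3}\rceil,\quad r=\lceil t^{2/3}N^{1/3}\rceil,$$
$$n_0=\min\{N,m+\lceil s\ln N\rceil\},\quad n_1=\kappa_2s.$$

For a centre $c$, define
$$\mathrm{Trim}(c;z_{1:n})=c+\frac1n\sum_{i\le n}w_i(z_i-c),$$
where $w\in[0,1]^n$ minimizes $\|\sum_iw_i(z_i-c)^{\otimes2}\|$ subject to $\sum_i(1-w_i)\le3\kappa_1s$. All weight optimizations below are semidefinite programs, and no step uses $\Sigma$.

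**Algorithm 1.**

1. Among $z_{1:n_1}$, let $z_*$ be the centre of the smallest ball that is centred at one of these points and contains more than half of them. Replace the $2\kappa_1s$ points of $z_{1:N}$ farthest from $z_*$ by $z_*$.
2. Starting from $c=z_*$, repeat $c\leftarrow\mathrm{Trim}(c;z_{1:n_1})$ a total of $\lceil\log_2s\rceil$ times.
3. Apply Lemma 5 to $(z_i-z_*)_{i\le N}$. Let $P$ be the orthogonal projection on the span of $z_*$ and the $O(r)$ selected points. Compute all $Pz_i$. Write $b_i=(I-P)z_i$, $c'=(I-P)c$ and $d_i=b_i-c'$.
4. Set $\hat\mu_1=\mathrm{Trim}(Pc;Pz_{1:N})$.
5. If $s\le r$ or all $b_i$ vanish, set $\hat O=0$. Otherwise let $\beta=N^{-1}\sum_i\|b_i\|^2$ and proceed as follows.
   - Put each $i$ in $S$ independently with probability $q_i=\min\{1,\frac{n_0}N(1+\|b_i\|^2/\beta)\}$, and let $\pi_i=1/q_i$. If $|S|>10n_0$, stop and output $0$.
   - Choose $w\in[0,1]^S$ minimizing $\|\sum_Sw_i\pi_i^2d_i^{\otimes2}\|$ subject to $\sum_S(1-w_i)\le\kappa t$.
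   - Choose $0\le w'\le w$ minimizing $\|\sum_Sw_i'\pi_id_i^{\otimes2}\|$ subject to $\sum_S\pi_i(w_i-w_i')\le\kappa_3s$.
   - Set $\hat O=\sum_S\pi_i(w_i-w_i')d_i$.
6. Expand $N^{-1}(\sum_ib_i-\hat O)$ as $\sum_i\lambda_ib_i$, and obtain an estimate $\hat R$ of its norm from Lemma 6.

**Output:** $(\|\hat\mu_1\|^2+\hat R^2)^{1/2}$.

*Table 1. Kernel evaluations used by MMD estimators.*

| Method | Evaluations |
|---|---|
| U-statistic, MONK, MONK BCD | $O(N^2)$ |
| MONK BCD-Fast | $O(N^2/Q)$ per shuffle |
| Algorithm 1 | $O(N^{4/3}t^{2/3}+N_c^2\ln^2N)$ |

# Supplement

Section A proves the theorems, using the technical lemmas of Section B. The published results (E1)–(E8) are stated in Section C.

## A Proofs of Theorem 1 and Theorem 2

An accurate estimator needs at least one evaluation, as Dirac distributions show. By decreasing $c_\alpha$, we may therefore assume that $N_c$ in (i), and $N$ in (ii), exceed a constant depending on $\alpha$. We extend the estimator to arbitrary real answers, always stopping it after $M$ requests.

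### A.1 Proof of Theorem 1(i)

We turn an accurate estimator into a test for the problem of Lemma 3. Take
$$p=\frac1{256\alpha^2},\qquad n=\min\Big\{N,\Big\lfloor\frac{N_c}{4p}\Big\rfloor\Big\}\ge N_c.$$
Let $a,u,\gamma=\lambda/\sqrt n$ and $Y$ be as in that lemma, with $\lambda$ chosen below.

**Step-1 (atoms):** Put $\Gamma=I+Y/(K_0\sqrt n)$, where $K_0$ is a large universal constant. Let $J_-=\{j:u_j<0\}$. By (E7) and the law of large numbers, the following hold with probability $1-o(1)$ as $n\to\infty$:

- under $H_0$, $0\preceq\Gamma\preceq2I$;
- under $H_1$, $\Gamma=\Gamma_0+\frac{\lambda}{K_0n}uu^\top$ with $0\preceq\Gamma_0\preceq2I$, and $|J_-|\le2pn$.

On these events $\Gamma$ is the Gram matrix of unit vectors $v_1,\dots,v_n$. Under $H_1$ we take $v_j=(v_j^0,\sqrt{\lambda/(K_0n)}\,u_j)$, where the $v_j^0$ have Gram matrix $\Gamma_0$.

The test sets all $y_i=0$. Independently for each $i$, it lets $x_i$ be each $v_j$ with probability $1/N$, and $0$ otherwise. It then runs the estimator. Every kernel value can be supplied by reading at most one entry of $Y$.

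**Step-2 (null):** Under $H_0$ this is a clean sample with
$$\mathrm{MMD}\le\sqrt{2n}/N,\qquad\operatorname{Tr}\Sigma\le n/N,\qquad\|\Sigma\|\le2/N.$$
Since $t+N_c\le2n$, we have $N^2\rho^2\le5n$. With probability at least $1-e^{-2}-o(1)$, the output is therefore at most $(2+3\alpha)\sqrt n/N$.

**Step-3 (alternative):** Under $H_1$, let $\mathbb P$ draw a uniform $v_j$ with $j\notin J_-$ with probability $n/N$, and $0$ otherwise. The adversary replaces each nonzero point, with probability $|J_-|/n$, by a uniform $v_j$ with $j\in J_-$. This produces the law in Step-1.

The number of replacements is binomial with mean $|J_-|\le N_c/2$. It exceeds $N_c$ with probability $o(1)$, in which case the adversary does nothing.

Under $\mathbb P$, the last coordinate equals $\zeta=a\sqrt{\lambda/(K_0n)}$ with probability $n/N$, and $0$ otherwise. Hence
$$\mathrm{MMD}\ge\frac{\zeta n}N,\qquad\operatorname{Tr}\Sigma\le\frac nN,\qquad\|\Sigma\|\le\frac4N+\frac{\zeta^2n}N\mathbf 1_{n<N}.$$
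If $n<N$, then $N_c\le8pn$. So in all cases $N^2\rho^2\le9n+16p(\zeta n)^2$. With probability at least $1-e^{-2}-o(1)$, the output is at least $(\frac34\zeta n-3\alpha\sqrt n)/N$.

**Step-4 (conclusion):** We have $\zeta n=a\sqrt{\lambda n/K_0}$. A large $\lambda$, depending only on $\alpha$, therefore separates the two ranges of outputs. Their laws are then at total variation distance at least $1-2e^{-2}-o(1)>1/2$. Lemma 3 gives $M\ge c_\alpha n^2\ge c_\alpha N_c^2$. ∎

### A.2 Proof of Theorem 1(ii)

We increase $M$ so that $M\ge N$ and, if $t\le N_c$, also $M\ge N_c^2$. This is harmless: $N$ is of smaller order than the claimed bound, and part (i) covers the second increase. Put
$$n=2N,\quad\ell=\lceil\log_2n\rceil+1,\quad D=\lceil\sqrt M\rceil,\quad t'=\min\{t,\ell D\},\quad\varepsilon^4=\frac{c\,t'}{\ell D^3}.$$
Below, $C_1$ is a large universal integer, and $c>0$ is small in terms of $C_1$.

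**Step-1 (three pairs of distributions):** For $d\in\{1,2,4,\dots,2^{\ell-1}\}$ let $k_d=C_1\ell\max\{d,D\}$. For $i\in[n]$, take independent $a_i^d,\xi_i^d\sim\mathcal N(0,I_{k_d}/k_d)$. Define
$$g_i^d=a_i^d+\xi_i^d,\qquad g_i=(g_i^d)_d,\qquad\bar g_i=g_i\mathbf 1_{\|g_i\|^2\le8\ell}.$$
The $i$-th point is
$$\Big(\bar g_i,\ \sqrt{8\ell-\|\bar g_i\|^2}\;e_{J_i},\ \varepsilon o_i\Big).$$
Here the $e_{J_i}$ are independent uniform basis vectors of $\mathbb R^J$, with $J$ as large as needed. The vector $o_i\in\mathbb R^2$ is one fixed unit vector for the $x$-sample and another for the $y$-sample. Their inner product is $h\in\{-1,0,1\}$. There are no outliers.

The three values of MMD are $2\varepsilon$, $\sqrt2\varepsilon$ and $0$. In each case
$$\operatorname{Tr}\Sigma\lesssim\ell,\qquad\|\Sigma\|\lesssim\frac1{\ell D}.\tag{1}$$
All points have the same known norm, so they can be rescaled to the unit sphere.

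Using $\Pr(\chi^2_k>4k)\le e^{-k/2}$, the probability that some $\bar g_i\ne g_i$ or that two labels $J_i$ coincide is at most $e^{-t'}/100$. Outside this event, the off-diagonal entries are
$$\langle g_i,g_j\rangle+\varepsilon^2\ \text{ within a sample},\qquad\langle g_i,g_j\rangle+h\varepsilon^2\ \text{ across the samples}.\tag{2}$$
From now on we always answer with (2).

Say that the estimator *accepts* if its output is within $\varepsilon/4$ of $\sqrt2\varepsilon$. Suppose that $\alpha\rho\le\varepsilon/4$. Then
$$\Pr\nolimits_0(\text{accept})\ge1-1.01e^{-t'},\qquad\Pr\nolimits_{\pm1}(\text{accept})\le1.01e^{-t'}.\tag{3}$$
Steps 2–5 refute (3).

**Step-2 (change of variables):** Condition on the coins and on all $a_i^d$. Let $E(\xi)$ be the graph of off-diagonal pairs requested when $h=0$. Fix a symmetric array $V$ and a measurable set $\mathcal A$ of values of $\xi$.

Suppose that for each graph $E$ we have a bijection $T_E$ that preserves Lebesgue measure. Suppose also that, for $\xi\in\mathcal A$ with $E(\xi)=E$, applying $T_E$ adds $V_{ij}$ to $\langle g_i,g_j\rangle$ on every edge of $E$.

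Run the estimator at $T_E\xi$ with $h=0$ and with $V$ subtracted from the answers. By induction on the requests, it repeats the original run at $\xi$. In particular it requests the graph $E$. Images belonging to different graphs are therefore disjoint, and their union has probability
$$\mathbb E[\mathbf 1_{\mathcal A}e^{R}],\tag{4}$$
where $e^{R(\xi)}$ is the ratio of the Gaussian densities at $T_{E(\xi)}\xi$ and at $\xi$.

**Step-3 (the maps $T_E$):** Let $\mathcal R$ be the event that, for every $d$, any at most $2d$ of the vectors $a_i^d,\xi_i^d$ have a Gram matrix within $1/8$ of the identity. By (E6), $\Pr(\mathcal R)\ge0.99$.

Let $S_d$ be the set of vertices whose degree in $E$ lies in $(d/2,d]$. Then $|S_d|\le4M/d$ and $\sum_dd|S_d|\le4M$. In component $d$ we move only the vertices of $S_d$. We omit the superscript $d$.

For each $j\in S_d$, prescribe a vector $v_j=(v_{jl})_l$ indexed by the neighbours $l$ of $j$. Let $A_j$ and $B_j$ have columns $a_l$ and $g_l$ over these neighbours. Process $S_d$ in increasing order, adding to $\xi_j$ the vector
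$$\Delta_j=A_j\big((B_j+Z_j)^\top A_j\big)^{-1}v_j.$$
The columns of $Z_j$ are the displacements already given to the neighbours of $j$. We set $\Delta_j=0$ if the matrix is singular.

Each move translates $\xi_j$ by a function of the other current vectors, so it is a bijection preserving Lebesgue measure. In the nonsingular case it adds $v_{jl}$ to the entry $\{j,l\}$ for every neighbour $l$, and it changes no other entry in $E$.

Assume now that $\mathcal R$ holds and that
$$\max_j\|v_j\|\le\beta,\qquad\beta^2\min\{d,|S_d|\}\le1/225.\tag{5}$$
Then $\|B_j^\top A_j-I\|\le1/4$ and $\|A_j\|\le\sqrt{9/8}$. If all earlier displacements have norm at most $3\beta$, then $\|Z_j\|\le1/5$. The inverse above then exists and has norm at most $2$. By induction, $\|\Delta_j\|\le3\beta$ for all $j$.

Define $\omega_j=(A_j^\top B_j)^{-1}A_j^\top\xi_j$, which does not depend on $v$. The vector $\xi_j-B_j\omega_j$ is orthogonal to the columns of $A_j$, so
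$$\langle\xi_j,\Delta_j\rangle=\omega_j^\top B_j^\top\Delta_j=\omega_j^\top(v_j-Z_j^\top\Delta_j).$$
The contribution $R_d$ of this component to $R$ therefore satisfies
$$\frac{R_d}{k_d}=-\sum_j\omega_j^\top v_j+{\sum}'\omega_{jl}\langle\Delta_j,\Delta_l\rangle-\frac12\sum_j\|\Delta_j\|^2,$$
where $\sum'$ runs over adjacent $l<j$ in $S_d$. Put
$$L_d=\max_{u,u'\in\{\pm1\}^{S_d}}{\sum}'\omega_{jl}u_ju'_l.$$
Grothendieck's inequality (E8) gives
$$\frac{R_d}{k_d}\ge-\sum_j\omega_j^\top v_j-18\beta^2L_d-5\beta^2|S_d|.\tag{6}$$

**Step-4 (controlling $L_d$):** Fix $d$, a nonempty $S\subseteq[n]$ and signs $u,u'\in\{\pm1\}^S$. Let $\mathcal A$ be the event that $\mathcal R$ holds, $S_d=S$, $L_d>|S|$, and $(u,u')$ attains $L_d$.

Move only component $d$. Take $v_{jl}=-u_ju'_l/(36d)$ for $l<j$ in $S$, and $v_{jl}=0$ otherwise. The resulting shift is the restriction to $E$ of a fixed array, and (5) holds with $\beta=1/(36\sqrt d)$. On $\mathcal A$, inequality (6) gives
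$$R\ge\frac{k_d}{1296\,d}\big(36L_d-18L_d-5|S|\big)\ge\frac{C_1\ell|S|}{100}.$$
Since (4) is a probability, $\Pr(\mathcal A)\le e^{-C_1\ell|S|/100}$.

For each $d$ there are at most $(4n)^q$ triples $(S,u,u')$ with $|S|=q$. A union bound shows that, with probability at least $0.98$,
$$\mathcal R\text{ holds and }L_d\le|S_d|\text{ for all }d.\tag{7}$$

**Step-5 (imitating $h=\pm1$):** Let $\mathcal A$ be the event that (7) holds and the estimator accepts at $h=0$. By (3), $\Pr(\mathcal A)\ge0.8$.

Assign each requested cross-sample pair to its endpoint of smaller degree, breaking ties by index. A vertex of $S_d$ receives at most $m_d=\min\{d,4M/d\}$ pairs, because their other endpoints have degree above $d/2$.

For $h=\pm1$, set $v_{jl}=-h\varepsilon^2$ on the pairs assigned to $j$, and $v_{jl}=0$ otherwise. Condition (5) holds with $\beta^2=\varepsilon^4m_d$, since $\varepsilon^4m_d^2\le4\varepsilon^4M\le4c$.

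Let $R^+$ and $R^-$ be the two log density ratios. Their linear terms in (6) cancel, so on $\mathcal A$
$$R^++R^-\ge-46\varepsilon^4\sum_dk_dm_d|S_d|.$$
In this sum, the terms with $d\le D$ contribute at most $4C_1\ell DM$. The others contribute at most $\sum_{d>D}16C_1\ell M^2/d\le32C_1\ell D^3$. Thus $R^++R^-\ge-t'/2$ when $c$ is small.

On the image of $\mathcal A$, the run under $h$ repeats an accepting run. Averaging (4) over the conditioned variables gives
$$\Pr\nolimits_{1}(\text{accept})+\Pr\nolimits_{-1}(\text{accept})\ge\mathbb E\big[\mathbf 1_{\mathcal A}(e^{R^+}+e^{R^-})\big]\ge0.8\,e^{-t'/4}.$$
As $t'\ge2$, this contradicts (3).

**Step-6 (conclusion):** We have shown that $\varepsilon<4\alpha\rho$. By (1) and $N_c\le\max\{t,D\}$,
$$\varepsilon^2\lesssim\alpha^2\Big(\frac\ell N+\frac t{\ell DN}\Big).$$
If $t\le\ell D$, this gives $D^3\gtrsim tN^2/(\alpha^4\ell^3)$.

If $t>\ell D$, then $\varepsilon^2=\sqrt c/D$. Since $t\le N$, the last term is negligible for large $N$. Hence $D\gtrsim N/(\alpha^2\ell)\ge(tN^2)^{1/3}/(\alpha^2\ell)$.

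In both cases $M\asymp D^2$ obeys the claimed bound. ∎

### A.3 Proof of Theorem 2

We show that Algorithm 1 has error $O(\rho)$ with probability $1-O(e^{-t})$. Running it with $t$ increased by a constant then proves the theorem.

Put $\tau=\operatorname{Tr}\Sigma$ and $\sigma^2=\|\Sigma\|+\tau/s$, so that $N\rho=\sigma\sqrt{sN}$. If $\Sigma=0$, use any $\tau>0$ in the argument and let $\tau\downarrow0$.

**Budget:** Lines 1–4 cost $O(s^2+Nr)$ evaluations. After line 3, each $\langle b_i,b_j\rangle$ costs four evaluations. Line 6 costs $O(m^2)$.

Line 5 costs $O((n_0+n_1)^2)$ and is needed only if $s>r$. For small $c_0$ we have $r\ge2t$, so in that case $s\le2N_c$. The total is as claimed.

**Step-1 (good indices):** For $n\in\{n_1,N\}$, apply Lemma 4 to the first $n$ clean vectors minus $\mu$, with $s$ in place of $t$ and $\Lambda=n\sigma^2$.

Bernstein's inequality also shows that their squared norms, capped at $n\tau/s$, sum to $O(n\tau)$ with probability $1-e^{-s}$. In particular, only $O(s)$ of them reach the cap.

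Discard these indices, the indices deleted by Lemma 4(a), and the corrupted indices. This removes at most $\kappa_1s$ indices, for a universal $\kappa_1$ that does not depend on $\kappa_2$. The remaining set $G_n$ satisfies
$$\Big\|\sum_{G_n}(z_i-\mu)^{\otimes2}\Big\|\lesssim n\sigma^2,\qquad\sum_{G_n}\|z_i-\mu\|^2\lesssim n\tau,\qquad\Big\|\sum_{G_n}(z_i-\mu)\Big\|\lesssim\sigma\sqrt{sn}.\tag{8}$$
The last bound is Lemma 4(b). It survives the removal of $O(s)$ further indices. From now on we condition on the data.

**Step-2 (centres):** For large $\kappa_2$, (8) shows that more than half of $z_{1:n_1}$ lie within $O(\sqrt\tau)$ of $\mu$. Two majorities intersect, so $\|z_*-\mu\|\lesssim\sqrt\tau$.

At least $\kappa_1s$ of the points replaced in line 1 belong to $G_N$, and each is at least as far from $z_*$ as any retained point. After the replacement, therefore,
$$\max_i\|z_i-z_*\|^2\lesssim N\tau/s,\qquad\sum_i\|z_i-z_*\|^2\lesssim N\tau.\tag{9}$$
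Remove the replaced indices from both sets $G_n$. Each now omits at most $3\kappa_1s$ indices.

The indicator of $G_n$ is feasible in the definition of Trim. For this indicator, and hence for the optimal $w$, the objective is $O(n(\sigma^2+\|c-\mu\|^2))$. Since $\sum_i|w_i-\mathbf 1_{G_n}(i)|\lesssim s$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_i(w_i-\mathbf 1_{G_n}(i))(z_i-c)\Big\|\lesssim\sqrt{sn}\,(\sigma+\|c-\mu\|).$$
Together with (8), this yields
$$\|\mathrm{Trim}(c;z_{1:n})-\mu\|\le C\sqrt{s/n}\,(\sigma+\|c-\mu\|).\tag{10}$$
Choose $\kappa_2$ so that $C\sqrt{s/n_1}\le1/2$, and $c_0$ so that $n_1\le N$. Line 2 then ends with $\|c-\mu\|\lesssim\sigma$.

The bounds (8) persist under every orthogonal projection. Applying (10) to the projected vectors with $n=N$ gives
$$\|\hat\mu_1-P\mu\|\lesssim\rho.\tag{11}$$

**Step-3 (the residual):** Write $G=G_N$, $\nu=(I-P)\mu$ and $O=\sum_{i\notin G}d_i$. Then
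$$\Big\|\sum_ib_i-O-N\nu\Big\|=\Big\|\sum_G(b_i-\nu)+(N-|G|)(c'-\nu)\Big\|\lesssim N\rho.\tag{12}$$
Lemma 5 and (9) give $\|\sum_ib_i^{\otimes2}\|\lesssim N\tau/r$, while (8) gives $\|\sum_Gd_i^{\otimes2}\|\lesssim N\sigma^2$. Testing $c'=b_i-d_i$ in the direction of $c'$ and summing squares over $G$, we obtain
$$\|c'\|^2\lesssim\tau/r+\sigma^2\lesssim\tau,\qquad\Big\|\sum_{i\le N}d_i^{\otimes2}\Big\|\lesssim N(\tau/r+\sigma^2).\tag{13}$$

**Step-4 (estimating $O$):** We claim that $\|\hat O-O\|\lesssim N\rho$. If all $b_i$ vanish, so do $c'$ and $O$. If $s\le r$, the claim follows from (13) and the Cauchy–Schwarz inequality.

Otherwise let $\delta_i=\mathbf 1_{i\in S}$ and $\bar\pi=N/n_0$. We have
$$\pi_i\le\bar\pi\le N/s,\qquad t\bar\pi\le r<s,\qquad\pi_i\|d_i\|^2\lesssim\bar\pi\tau\ \text{ whenever }q_i<1.$$
Since $\mathbb E|S|\le2n_0$ and $n_0\ge t$, the algorithm stops early with probability at most $e^{-t}$.

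If some $q_i<1$, then $n_0\ge s\ln N$, so $\bar\pi\tau\ln N\le N\sigma^2$. Applying (E2) to the random summands gives
$$\mathbb E\Big\|\sum_G\delta_i\pi_id_i^{\otimes2}\Big\|\lesssim N\sigma^2,\qquad\mathbb E\Big\|\sum_{i\le N}\delta_i\pi_i^2d_i^{\otimes2}\Big\|\lesssim\bar\pi N\Big(\frac\tau r+\sigma^2\Big)\lesssim\frac{sN\sigma^2}t.$$
The following four statements thus hold with probability $1-O(e^{-t})$.

- By Lemma 4(a) and the optimality of $w$, $\|\sum_Sw_i\pi_i^2d_i^{\otimes2}\|\lesssim sN\sigma^2/t$.
- By Lemma 4(a), some $F\subseteq S\cap G$ with $|F|\le\kappa t$ satisfies $\|\sum_{(S\cap G)\setminus F}\pi_id_i^{\otimes2}\|\lesssim N\sigma^2$.
- By Bernstein's inequality, $\sum_{S\setminus G}\pi_i\lesssim s+t\bar\pi\lesssim s$.
- We have $\|\sum_{S\setminus G}w_i\pi_id_i-O\|\lesssim N\rho$. This is Lemma 4(b) for $(\delta_i\pi_id_i)_{i\notin G}$, with $w_i=1$ outside $S$ and $\Lambda$ a multiple of $sN\sigma^2/t$. It applies because $U\lesssim s\bar\pi\tau\le N\tau\le sN\sigma^2$.

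For large $\kappa_3$, the vector $w\mathbf 1_{G\setminus F}$ is feasible for $w'$. Hence $\|\sum_Sw_i'\pi_id_i^{\otimes2}\|\lesssim N\sigma^2$. Now decompose
$$\begin{aligned}\hat O-O={}&\Big(\sum_{S\setminus G}w_i\pi_id_i-O\Big)-\sum_{S\setminus G}w_i'\pi_id_i\\&+\sum_{(S\cap G)\setminus F}(w_i-w_i')\pi_id_i+\sum_F(w_i-w_i')\pi_id_i.\end{aligned}$$
The first term was bounded above. By the Cauchy–Schwarz inequality, the second and third are $\lesssim\sqrt{s\cdot N\sigma^2}$, and the fourth is $\lesssim\sqrt{t\cdot sN\sigma^2/t}$. This proves the claim.

**Step-5 (the norm):** By (12) and Step-4, $\|\sum_i\lambda_ib_i-\nu\|\lesssim\rho$. The centre $c$ is a convex combination of $z_*$ and the $z_i$. So (9) gives
$$\sum_i|\lambda_i|\|b_i\|\le\frac1N\Big(\sum_i\|b_i\|+2\kappa_3s\max_i\|b_i\|\Big)\lesssim\sqrt\tau.$$
Lemma 6 yields $|\hat R-\|\nu\||\lesssim\rho$. Combine this with (11) and $\|\mu\|^2=\|P\mu\|^2+\|\nu\|^2$. ∎

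## B Technical Lemmas

**Lemma 3 (Hidden spike).** Fix $p\in(0,1/2)$ and $\lambda>0$. Let $a=\sqrt{p/(1-p)}$ and $\gamma=\lambda/\sqrt n$. Let $u_1,\dots,u_n$ be independent, equal to $a$ with probability $1-p$ and to $-1/a$ otherwise.

Let $Y$ be symmetric with zero diagonal. Under $H_0$, its entries above the diagonal are independent uniform signs. Under $H_1$, given $u$, they are independent signs with means $\gamma u_iu_j$.

There is $c(p,\lambda)>0$ such that, for large $n$, the output laws of any adaptive procedure reading $M\le c(p,\lambda)n^2$ entries are at total variation distance at most $1/2$.

*Proof.* Condition on the coins, and assume that $M\ge1$ distinct entries are read. For $B\subseteq[n]$ put $u_B=\prod_{j\in B}u_j$ and
$$f(B)=\mathbb E_u\Big[u_B\prod_{\{i,j\}\text{ read so far}}(1+\gamma Y_{ij}u_iu_j)\Big].$$
Initially $f(B)=\mathbf 1_{B=\emptyset}$, since $\mathbb Eu_j=0$. At the end, $f(\emptyset)$ is the likelihood ratio $L$.

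**One request.** Let $e=\{i,j\}$ be the next request. Write $B\sim B'$ if $B\setminus e=B'\setminus e$ and $e\subseteq B\cup B'$. This relation is symmetric, and each set has at most four partners.

Since $u_j^2=1+(a-1/a)u_j$, the update has the form
$$f^+(B)=f(B)+\gamma Y_e\,g(B),\qquad|g(B)|\le p^{-1}\sum_{B'\sim B}|f(B')|.$$
Under $H_0$, conditionally on the past,
$$\mathbb Ef^+(B)^4=f(B)^4+6\gamma^2f(B)^2g(B)^2+\gamma^4g(B)^4.\tag{14}$$

**Charges.** Let $\theta=(\sqrt M/n)^{1/2}\le1$. Call a vertex *heavy* once it has occurred in at least $\sqrt M$ requests. At most $2\sqrt M$ vertices become heavy.

If exactly one endpoint of $e$ is currently heavy, charge it $\theta$ and charge the other $1/\theta$. Otherwise charge both $1$. The two charges satisfy $h_ih_j=1$. The total charge $H_v$ of any vertex $v$ is at most
$$2\sqrt M/\theta+\theta n+2\sqrt M\le5\theta n.$$
Charge each set $B$ the amount
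$$h(B)=\sum_{v\in B\cap e}h_v+\frac{|B|+2}{\sqrt M}+\frac{\sqrt M}{|B|}\mathbf 1_{e\subseteq B},$$
where the last term is $0$ for $B=\emptyset$.

If $B\sim B'$, then $h(B)h(B')\ge1$. Indeed, either one set contains $i$ and the other contains $j$, or one is disjoint from $e$ and the other is its union with $e$. Consequently
$$2f(B)^2f(B')^2\le h(B)f(B)^4+h(B')f(B')^4.\tag{15}$$

**Weights.** After $q$ requests, $e(B)$ of which lie inside $B$, the accumulated charge is
$$H(B)=\sum_{v\in B}H_v+\frac{q(|B|+2)}{\sqrt M}+\sqrt M\,\frac{e(B)}{|B|}.$$
Adding a vertex changes $e(B)/|B|$ by at most $1$. Thus $|H(B)-H(B')|\le14\theta n$ whenever the sets differ in at most two vertices.

Set $\Lambda=700p^{-4}$ and $w(B)=e^{-\Lambda\gamma^2H(B)}$. Choose $c(p,\lambda)$ so that $14\Lambda\lambda^2\theta\le\ln2$. Then partners always have weights within a factor $2$ of each other, and $\gamma^2\le M^{-1/2}\le h(B)$.

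The updated weights $w^+$ are known before $Y_e$ is revealed. Multiply (14) by $w^+(B)$ and sum over $B$. By (15), the second terms contribute at most $144p^{-2}\gamma^2\sum_Bw^+hf^4$. The third terms contribute at most $512p^{-4}\gamma^4\sum_Bw^+f^4$. Therefore
$$\mathbb E\sum_Bw^+(B)f^+(B)^4\le\sum_Bw^+(B)\big(1+\Lambda\gamma^2h(B)\big)f(B)^4\le\sum_Bw(B)f(B)^4.$$
This supermartingale starts at $1$. Keeping only $B=\emptyset$ at the end gives
$$\mathbb E_0L^4\le e^{2\Lambda\gamma^2\sqrt M}=e^{2\Lambda\lambda^2\theta^2}\le4.$$
The total variation distance is at most $\frac12(\mathbb E_0L^2-1)^{1/2}\le\frac12$. ∎

**Lemma 4 (Deletion & weighted sums).** Let $X_1,\dots,X_n$ be independent square-integrable vectors in a separable Hilbert space. Let $t\ge1$ and $\Lambda>0$ satisfy $\|\sum_i\mathbb EX_i^{\otimes2}\|\le\Lambda$. Let $U$ be the sum of $\mathbb E\|X_i\|^2$ over the non-deterministic $X_i$. Each of the following holds with probability at least $1-e^{-t}$.

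(a) If $U\le t\Lambda$ or $\mathbb E\|\sum_iX_i^{\otimes2}\|\le\Lambda$, there is a set $F$ with $|F|\le\kappa t$ and $\|\sum_{i\notin F}X_i^{\otimes2}\|\lesssim\Lambda$. Here $\kappa$ is universal.

(b) If $U\le t\Lambda$, then simultaneously for all $w\in[0,1]^n$,
$$\Big\|\sum_iw_iX_i-\sum_i\mathbb EX_i\Big\|\lesssim\sqrt{\frac\Lambda t}\Big(t+\sum_i(1-w_i)\Big)+\sqrt{\frac t\Lambda}\Big\|\sum_iw_iX_i^{\otimes2}\Big\|.$$

*Proof.* Let $\psi$ clip to $[-b,b]$, where $b=\sqrt{\Lambda/t}$. Note that $|x-\psi(x)|\le x^2/b$.

(b) For a unit vector $f$, clipping changes $\sum_i\mathbb E\langle f,X_i\rangle$ by at most $\Lambda/b=tb$. By (E1), the sum $\sum_i\psi(\langle f,X_i\rangle)$ is within $O(\sqrt U+\sqrt{t\Lambda}+tb)=O(tb)$ of its mean, uniformly in $f$. Finally,
$$\Big|\sum_iw_i\langle f,X_i\rangle-\sum_i\psi(\langle f,X_i\rangle)\Big|\le b\sum_i(1-w_i)+\frac1b\sum_iw_i\langle f,X_i\rangle^2.$$

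(a) Let $Z=\sup_A\sum_i\min\{\langle X_i,AX_i\rangle,b^2\}$, where $A\succeq0$ and $\operatorname{Tr}A\le1$. We first show that $\mathbb EZ\lesssim\Lambda$. This is immediate under the second hypothesis.

Under the first, $Z_1=\sup_{\|f\|\le1}\sum_i\psi(\langle f,X_i\rangle)^2$ satisfies $\mathbb EZ_1\lesssim\Lambda+b\sqrt U\lesssim\Lambda$ by (E1). For $g\sim\mathcal N(0,A)$,
$$\min\{\langle x,Ax\rangle,b^2\}\le4\,\mathbb E\psi(\langle g,x\rangle)^2,\qquad\sum_i\psi(\langle g,X_i\rangle)^2\le(1+\|g\|^2)Z_1.$$
Hence $Z\le8Z_1$.

The summands in $Z$ lie in $[0,b^2]$. Their means sum to at most $\Lambda$ and their variances to at most $b^2\Lambda$. So (E1) gives $Z\lesssim\Lambda$ with probability $1-e^{-t}$. By the minimax theorem on the span of the $X_i$,
$$Z=\min_{w\in[0,1]^n}\Big\{\Big\|\sum_iw_iX_i^{\otimes2}\Big\|+b^2\sum_i(1-w_i)\Big\}.$$
Take $F=\{i:w_i<1/2\}$ for a minimizer $w$. ∎

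**Lemma 5 (Landmarks).** Given vectors $v_1,\dots,v_N$ and $1\le r\le N$, a deterministic procedure using $O(Nr)$ inner products selects $O(r)$ of them with the following property. Every unit vector $f$ orthogonal to the selection satisfies
$$\sum_i\langle f,v_i\rangle^2\lesssim\frac1r\sum_i\|v_i\|^2.$$

*Proof.* Consider a list with known Gram matrix, operator $S=\sum v_i^{\otimes2}$ and trace $\theta>0$. Apply (E3) with $k=r$ to the rows
$$\big((S+\tfrac\theta rI)^{-1/2}v_i,\ \|v_i\|/\sqrt\theta\big).$$
Their matrix has squared operator norm at most $2$ and squared Frobenius norm at most $r+1$. For $\epsilon\le1/2$ we obtain $O(r/\epsilon^2)$ rescaled members of the list whose operator $\tilde S$ satisfies
$$S\preceq(1+2\epsilon)\big(\tilde S+\tfrac{\epsilon\theta}rI\big),\qquad\operatorname{Tr}\tilde S\le(1+\epsilon)\theta.$$

Place groups of $r$ vectors at the leaves of a binary tree. At height $h$, merge the children's lists and reduce them with $\epsilon_h=2^{-1-h/8}$. There are $O(N/(r2^h))$ lists at this height, each of size $O(r2^{h/4})$. Their Gram matrices cost $O(Nr2^{-h/2})$ inner products. Reduce once more at the root with $\epsilon=1/2$. The total cost is $O(Nr)$.

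Since $\sum_h\epsilon_h<\infty$, the total trace at each height is $O(\sum_i\|v_i\|^2)$. Chaining the inequalities gives
$$\sum_iv_i^{\otimes2}\preceq C\Big(S_{\rm final}+\frac1r\sum_i\|v_i\|^2\,I\Big).$$
Evaluate both sides at $f$. ∎

**Lemma 6 (Norm of a sum).** Let $1\le t\le N$ and $m=\lceil t^{1/3}N^{2/3}\rceil$. Using $O(m^2)$ inner products, one can estimate $\|\sum_{i\le N}v_i\|$ within $O(N^{-1/2}\sum_i\|v_i\|)$, with probability $1-O(e^{-t})$.

*Proof.* We may assume that $N$ is large and $\sum_i\|v_i\|=1$. Write $z=\sum_iv_i=\sum_ip_iu_i$ with unit vectors $u_i$ and $p_i\ge0$. Put $\bar u_i=(u_i,1)/\sqrt2$. Let $H\ge0$ be the least integer with $2^Hm\ge N$.

**Thinning.** For $a=H,\dots,0$, put $\gamma_a=2^{-a}/m$. Split the indices with weight in $(0,\gamma_a)$ into groups of size $\lceil m2^{-5a/4}\rceil$, the last possibly smaller. Independently in each group, round the weights to $\{0,\gamma_a\}$ by applying (E4) to the $\bar u_i$, started at $2p_i/\gamma_a-1$. Abort if the total weight exceeds $2$.

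At most $2^{a+2}m$ weights are nonzero when stage $a$ begins. The stage therefore costs $O(m^22^{-a/4}+2^am)$ inner products, and all stages cost $O(m^2+N)=O(m^2)$. At most $2m$ nonzero weights remain.

Let $e_a$ be the change in $\sum_ip_i\bar u_i$ at stage $a$, set to zero at stages after an abort. Given the past, $e_a$ satisfies the hypothesis of (E5), with $C_a$ equal to $10\gamma_a^2$ times the sum of the projections on the spans of the groups. There are $O(2^{9a/4})$ groups, so
$$\operatorname{Tr}C_a\lesssim2^{-a}/m,\qquad\|C_a\|\lesssim\eta_a:=2^{a/4}/m^2.$$
Since $t\le m^3/N^2$ and $m\le N$, we have $t\eta_H\lesssim1/N$.

Apply (E5) at level $t+H-a$ in stage $a$. With probability $1-2e^{-t}$, the sums $F_a=\sum_{b\ge a}e_b$ satisfy
$$\|F_a\|^2\lesssim2^{-a}/m+1/N\qquad\text{for all }a.\tag{16}$$
The last coordinate of $F_a$ records the change in total weight, so (16) excludes an abort.

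**Two copies.** Run the thinning twice independently and drop the last coordinate. This gives $\hat z=z+F_0$ and $\hat z'=z+F_0'$, whose inner product costs $O(m^2)$. With $F'_{H+1}=0$,
$$\langle\hat z,\hat z'\rangle-\|z\|^2=\langle z,F_0+F_0'\rangle+\sum_a\langle F_a,e_a'\rangle+\sum_a\langle F_{a+1}',e_a\rangle.$$
The first term is sub-Gaussian with variance proxy $O(\|z\|^2\eta_H)$. Given a first run satisfying (16), the second is sub-Gaussian with proxy
$$O\Big(\sum_a\eta_a\|F_a\|^2\Big)=O\big(m^{-3}+\eta_H/N\big)=O\big(1/(tN^2)\big).$$
The third is handled symmetrically. With probability $1-O(e^{-t})$, the whole difference is $O(\|z\|/\sqrt N+1/N)$. Output $\max\{\langle\hat z,\hat z'\rangle,0\}^{1/2}$. ∎

## C External Lemmas

**(E1) Empirical processes** (Massart, 2000; Ledoux & Talagrand, 1991). Let $X_i$ be independent, and let $Z=\sup_\phi|\sum_i(\phi(X_i)-\mathbb E\phi(X_i))|$ over a separable class with $|\phi|\le b$ and $\sum_i\operatorname{Var}\phi(X_i)\le v$. With probability $1-e^{-t}$, $Z\lesssim\mathbb EZ+\sqrt{vt}+bt$. For the class $\phi=\chi(\langle f,\cdot\rangle)$, $\|f\|\le1$, with $\chi$ being $L$-Lipschitz and $\chi(0)=0$, symmetrization and contraction give $\mathbb EZ\le4L(\sum_i\mathbb E\|X_i\|^2)^{1/2}$. Deterministic $X_i$ may be omitted from this sum.

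**(E2) Matrix Chernoff bound** (Tropp, 2015). Independent $d\times d$ matrices $0\preceq Y_i\preceq RI$ satisfy $\mathbb E\|\sum_iY_i\|\le2\|\sum_i\mathbb EY_i\|+R\ln d$.

**(E3) Row sparsification** (Cohen et al., 2016). Given a matrix $A$, $k\ge1$ and $\epsilon\in(0,1/2)$, a deterministic polynomial-time algorithm finds a diagonal $W$ with $O(k/\epsilon^2)$ nonzero entries such that $\|A^\top W^2A-A^\top A\|\le\epsilon(\|A\|^2+\|A\|_F^2/k)$.

**(E4) Gram–Schmidt walk** (Bansal et al., 2018). Given vectors with $\|v_i\|\le1$ and $x^0\in[-1,1]^n$, a randomized polynomial-time algorithm returns $x\in\{\pm1\}^n$ such that $\mathbb E\exp\langle f,\sum_i(x_i-x_i^0)v_i\rangle\le e^{20\|f\|^2}$ for all $f$.

**(E5) Norm of a sub-Gaussian vector** (Hsu et al., 2012). If $\mathbb Ee^{\langle f,X\rangle}\le e^{\langle f,Cf\rangle/2}$ for all $f$, then $\Pr(\|X\|^2>2\operatorname{Tr}C+3\|C\|t)\le e^{-t}$.

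**(E6) Restricted isometry** (Baraniuk et al., 2008). Let a $k\times n$ matrix have i.i.d. $\mathcal N(0,1/k)$ entries, with $k\ge Cq\ln(en)$. With probability $1-2e^{-ck}$, every set of at most $q$ columns has a Gram matrix within $1/8$ of the identity in operator norm. Here $C,c>0$ are universal.

**(E7) Norm of a random matrix** (Vershynin, 2018). A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by $2$ has norm $O(\sqrt n)$ with probability $1-4e^{-n}$.

**(E8) Grothendieck's inequality** (see Vershynin, 2018). For real $\omega_{jl}$ and vectors $v_j,v_l'$ of norm at most $1$,
$$\Big|\sum_{j,l}\omega_{jl}\langle v_j,v_l'\rangle\Big|\le2\max_{u_j,u_l'=\pm1}\sum_{j,l}\omega_{jl}u_ju_l'.$$
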